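# Sharp Bounds on the Probability that the Coupon Collector Finishes by the Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let T be the number of independent drawings needed to collect j distinct coupons out of N, for an arbitrary popularity. We prove that Pr[T ≤ E[T]] > 1/e and that Pr[T ≤ E[T]+1/2] > 1/2. For a complete collection we prove that Pr[T ≤ ⌈E[T]⌉] > exp(−exp(−γ)) ≈ 0.5704. None of these three probabilities can be increased. The proofs rest on an inequality between consecutive probabilities of T, which also shows that the pdf of T never rises after the median.

# 1. Introduction

In the Coupon Collector Problem (CCP), items are drawn independently from a set of N items, item i having probability $p_i>0$. The waiting time $T_j$ is the number of drawings needed to see j distinct items. The collection is **partial** if j<N and **complete** if j=N. The distribution $\{p_i\}$ is the popularity, and EL ('equally likely') denotes the uniform one.

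Much work on the CCP computes or approximates $E[T_j]$. We ask what this number guarantees: *if a collector plans for the expected number of drawings, how small can the chance of success be?*

The question comes from an observation in [Berthet17, Section 2.(vi)]. For complete collections with power-law popularities, the computed values of $\Pr[T_N\le E[T_N]]$ were all near 0.6. It is conjectured there that this probability approaches the EL limit $e^{-e^{-\gamma}}$ for power laws, and perhaps for every popularity. We show that this constant is asymptotically the minimum over all popularities, although it is not a universal limit. We also find the corresponding constants for partial collections.

### (i) Organization of the document

Section 2 states the three bounds and shows that their constants are optimal. Section 3 gives an inequality on consecutive probabilities and a reflection principle that follows from it. Section 4 derives the bounds. Section 5 treats LRU caches and matroids. Sections 6 and 7 contain the conclusion and the references. The results of Section 3 are proved in the Appendices, Sections 8 to 10.

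### (ii) Reference works

The Gumbel limit of $T_N$ is due to [Erdos61] for EL, and to [Doumas12] for a class that includes power laws.

The closest non-asymptotic results concern the continuous-time model, where $T_j$ is replaced by an order statistic of independent exponential variables. For complete collections, [Kochar09] proves that EL is the least skewed case in the convex transform order. This implies the continuous-time version of our third bound. For partial collections, [Yu16] proves the weaker star order. Passing to continuous time adds noise, and these results do not by themselves give bounds for the number of drawings.

For a fixed number k of drawings, $\Pr[T_j\le k]$ is a Lorentzian polynomial in the popularity [Branden20], [Kovacevic26]. This yields log-concavity of the CDF. Our Theorem 2 strengthens log-concavity, which alone cannot place the median below the mean.

Several ideas are borrowed. The Gaussian scale of Theorem 2 is that of Ehrhard's inequality [Ehrhard83]. That inequality was used to compare median and mean in [Kwapien94], and to bound lower tails in [Paouris18]. Step 1 of Section 9 is the 'trickle-down' argument of [Oppenheim18], [Anari24]. Comparing a distribution with its mirror image is the method of [VanZwet79]. For a Poisson variable, the bound 1/e is in [Teicher55].

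### (iii) Notation

We assume $2\le j\le N$, since $T_1=1$. We write $T=T_j$ and, for every integer k,
$$F_k=\Pr[T\le k],\qquad f_k=\Pr[T=k].$$
Then $F_k=0$ for k<j. For k≥j we have $f_k>0$ and $0<F_k<1$. The median is the least k with $F_k\ge 1/2$.

The standard normal CDF and density are Φ and φ. Euler's constant is γ, and $H_N$ is the Nth harmonic number. For 0<u<1 we put
$$\kappa(u)=-\frac{z}{\varphi(z)},\qquad z=\Phi^{-1}(u).$$
The function κ is strictly decreasing, and $\kappa(1-u)=-\kappa(u)$.

# 2. Waiting Time Compared with its Expectation

### (i) Three bounds

**Theorem 1.** *For every N, every popularity and every j with 2≤j≤N:*

$$\boxed{\Pr\big[T_j\le E[T_j]\big]>\frac1e}\tag{a}$$

$$\boxed{\Pr\Big[T_j\le E[T_j]+\frac12\Big]>\frac12}\tag{b}$$

*For a complete collection:*

$$\boxed{\Pr\big[T_N\le \lceil E[T_N]\rceil\big]>e^{-e^{-\gamma}}}\tag{c}$$

*None of the three right-hand sides can be replaced by a larger constant.*

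The inequalities are proved in Section 4.

### (ii) Optimality of the constants

All three constants are approached by EL popularities.

For (a), take $N=\binom j2+j$. Then
$$E[T_j]-j=\sum_{i=1}^{j-1}\frac{i}{N-i}\le\frac{\binom j2}{\binom j2+1}<1 .$$
Hence $\Pr[T_j\le E[T_j]]=\Pr[T_j=j]=\prod_{i<j}(1-i/N)$, which tends to 1/e as j→∞.

For (b), take N=2j. Then $T_j$ is a sum of j independent geometric variables with success probabilities in [1/2,1], and its variance is of order j. By the central limit theorem, the probability in (b) tends to 1/2.

For (c), the variable $(T_N-N\ln N)/N$ has limit CDF $e^{-e^{-x}}$ [Erdos61], and $E[T_N]=N(\ln N+\gamma)+O(1)$. So the probability in (c) tends to $e^{-e^{-\gamma}}$.

### (iii) Large complete collections

**Corollary 1.** *As N→∞, with the infimum and supremum taken over all popularities on N items,*
$$\inf \Pr\big[T_N\le E[T_N]\big]\to e^{-e^{-\gamma}},\qquad \sup \Pr\big[T_N\le E[T_N]\big]\to 1 .$$

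The proof is in Section 4.(v). Thus, for general popularities, the conjecture of [Berthet17] holds as a lower bound and fails as an upper bound.

# 3. Shape of the Waiting Time Distribution

### (i) An inequality on consecutive probabilities

**Theorem 2.** *For every popularity and every k≥j,*
$$\boxed{\frac1{\Pr[T=k]}-\frac1{\Pr[T=k+1]}\ \le\ \kappa\big(\Pr[T\le k]\big)}\tag{1}$$

The proof is in Sections 8 and 9.

Log-concavity of the CDF is inequality (1) with $\kappa(u)$ replaced by the larger quantity $1/u$. The essential difference is that κ changes sign at 1/2. Hence
$$F_k\ge\tfrac12\ \Longrightarrow\ f_{k+1}\le f_k ,\tag{2}$$
with strict inequality when $F_k>1/2$.

So the pdf attains its maximum no later than the median. By Theorem 1(b), it is strictly decreasing from $\lfloor E[T]+1/2\rfloor$ on. This bounds, for every popularity, the abscissa of the maximum discussed in [Berthet17, Section 2.(iv)].

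### (ii) A reflection principle

**Theorem 3.** *Let l and m be integers with m=l or m=l+1. For every integer i≥0,*
$$\boxed{F_{l-i}+F_{m+i}\ \le\ \max\{1,\ F_l+F_m\}}\tag{3}$$

The proof is in Section 10. In particular, if T is at least as likely to fall to the right of an integer or half-integer point as to its left, then the whole right tail dominates the mirror image of the left tail.

### (iii) Lower tail

**Corollary 2.** *Let M be the median of T and σ its standard deviation. For every integer i≥0,*
$$\Pr[T<M-i]\le\frac12\exp\left(-\frac{\pi\, i^2}{64(1+\sigma)^2}\right).$$

The proof is in Section 10.(iii). The scale is the true standard deviation, whatever the popularity.

# 4. Proof of the Three Bounds

### (i) Median and mean

Let m=l or m=l+1, and suppose that $F_l+F_m\le1$. By (3), $F_n+F_{l+m-n}\le1$ for every integer n. This can be written
$$\Pr[T\le n]\le\Pr[\,l+m+1-T\le n\,].$$
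So T is stochastically larger than $l+m+1-T$, and therefore
$$F_l+F_m\le1\ \Longrightarrow\ E[T]\ge\frac{l+m+1}2 .\tag{4}$$

For $l=m=\lfloor E[T]+1/2\rfloor$, the conclusion of (4) is false. Hence $F_l>1/2$, which is (b).

For $l=k=\lfloor E[T]\rfloor$ and $m=k+1$, the conclusion is again false. Hence $F_k+F_{k+1}>1$, that is,
$$\Pr\big[T\le E[T]\big]>\frac{1-f_{k+1}}2 .\tag{5}$$

### (ii) The bound 1/e

Let $D=T-j$ be the number of wasted drawings. Condition on the order in which the items first appear. The numbers of drawings wasted between successive new items are then independent geometric variables. A geometric variable on {0,1,…} is a Poisson variable with an exponentially distributed mean. Thus D is Poisson with some random mean Λ≥0, and $E[\Lambda]=E[D]$.

Keep $k=\lfloor E[T]\rfloor$ and put $s=k+1-j\ge1$, so that $E[\Lambda]<s$. By Stirling's inequality,
$$f_{k+1}=E\left[\frac{\Lambda^se^{-\Lambda}}{s!}\right]\le\frac{s^se^{-s}}{s!}\le\frac1{\sqrt{2\pi s}} .\tag{6}$$

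There are three cases.

- If s≥3, then (5) and (6) give $F_k>\frac12-\frac1{2\sqrt{6\pi}}>0.38>1/e$.

- If s=1, Jensen's inequality gives $F_k=E[e^{-\Lambda}]\ge e^{-E[\Lambda]}>1/e$.

- If s=2, we use $(1+\lambda)e^{-\lambda}\ge e^{-2}(7-2\lambda)$ for λ≥0. On [1,∞), the left side is convex and the right side is its tangent at 2. On [0,1], the left side is concave and the inequality holds at both endpoints. Hence $F_k=E[(1+\Lambda)e^{-\Lambda}]>3e^{-2}>1/e$.

This proves (a).

### (iii) Fixed and Poisson numbers of drawings

**Lemma 4.1.** *If $F_k\ge1/2$ and X is a Poisson variable of mean k, then $E[F_X]\le F_k$.*

Proof: Put $\psi(i)=F_{k+i}-F_k$. By (2), ψ is concave on i≥0, so $\psi(i)/i$ is non-increasing. Theorem 3 with l=m=k gives $F_{k-i}-F_k\le-\psi(i)$. Therefore
$$E[F_X]-F_k\le\sum_{i\ge1}\psi(i)\,d_i,\qquad d_i=\Pr[X=k+i]-\Pr[X=k-i].$$

For 0≤i≤k, let $R_i=\Pr[X=k+i]/\Pr[X=k-i]$. We have $R_0=1$, and
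$$\frac{R_i}{R_{i-1}}=\frac{k^2}{k^2+k-i(i-1)}$$
increases with i and is below 1 for i=1. Also $d_i>0$ for i>k. So there is $i_0\ge1$ such that $d_i\le0$ for $i\le i_0$ and $d_i\ge0$ for $i>i_0$.

Since $\sum_i i\,d_i=E[X]-k=0$, it follows that
$$\sum_{i\ge1}\psi(i)d_i=\sum_{i\ge1}\left(\frac{\psi(i)}i-\frac{\psi(i_0)}{i_0}\right)i\,d_i\le0 .\qquad\text{QED}$$

### (iv) Complete collection

Let the drawings occur at the points of a Poisson process of rate 1, and let τ be the completion time. Then $E[\tau]=E[T_N]$ and
$$\Psi(t):=\Pr[\tau\le t]=\prod_{i=1}^N(1-e^{-p_it}).$$

The function
$$L(t)=-\ln\Psi(t)=\sum_{i=1}^N\sum_{r\ge1}\frac{e^{-rp_it}}r$$
is strictly log-convex, as a positive combination of exponentials with at least two different rates. Since Ψ(τ) is uniform on (0,1), L(τ) is a standard exponential variable, and $E[\ln L(\tau)]=-\gamma$. Jensen's inequality gives $\ln L(E[\tau])<-\gamma$, that is, $\Psi(E[T_N])>e^{-e^{-\gamma}}$.

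Now let $k=\lceil E[T_N]\rceil$. As $k\ge\lfloor E[T_N]+1/2\rfloor$, bound (b) gives $F_k>1/2$. By Lemma 4.1,
$$F_k\ge E[F_X]=\Psi(k)\ge\Psi(E[T_N])>e^{-e^{-\gamma}} .$$
This proves (c).

### (v) Proof of Corollary 1

Every popularity satisfies $E[T_N]\ge NH_N$ [Anceaume15]. So $s>N(H_N-1)$ in (6). Together with (c), this gives
$$\Pr\big[T_N\le E[T_N]\big]>e^{-e^{-\gamma}}-\frac1{\sqrt{2\pi N(H_N-1)}} .$$
EL attains the constant in the limit, which proves the first assertion.

For the second, fix b>0. Give one item the probability $b/(N\ln N)$ and make the others equally likely. The time needed to collect the others, divided by $N\ln N$, tends to 1 in $L^1$. The time needed for the rare item is geometric.

Hence $T_N/(N\ln N)$ converges in law to $\max(1,\xi/b)$, with ξ standard exponential, and its mean tends to $1+e^{-b}/b$. Therefore
$$\Pr\big[T_N\le E[T_N]\big]\to1-\exp(-b-e^{-b}),$$
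which is arbitrarily close to 1 for large b. QED

# 5. LRU Caches and Matroids

### (i) Eviction age

Consider a LRU cache of size j, 2≤j<N, under independent requests. Suppose item i has just been requested, and delete its later requests from the stream. It is evicted as soon as j other distinct items have been requested.

Its eviction age is thus the variable $T_j$ for the popularity $\{p_l/(1-p_i)\}_{l\ne i}$. By Theorem 1(b), eviction has occurred with probability above 1/2 once the mean eviction age, rounded to the nearest integer, has elapsed.

### (ii) Matroids

Let the items form a matroid of rank at least j≥2, and let T be the first time at which the items drawn have rank j. Examples are random edges drawn until a graph is connected, and random vectors drawn until they span a space.

*Theorems 2 and 3, Corollary 2, and bounds (a) and (b) hold for this T.*

Indeed, Section 9 is written in terms of a rank function, and covers this case. The other arguments use only (1), the positivity of $f_k$ for k≥j, and the Poisson mixture of Section 4.(ii). The mixture is obtained by conditioning on the sequence of items that increase the rank.

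# 6. Conclusion

The expected waiting time carries a guarantee that does not depend on the popularity. The chance of success exceeds 1/e at the expectation, and 1/2 at the nearest integer. For a complete collection, it exceeds $e^{-e^{-\gamma}}$ once the expectation is rounded up.

These probabilities are optimal, but we do not claim that the shift 1/2 in (b) is. For Poisson variables the optimal shift is 1/3 [Choi94]. Whether 1/3 suffices for every popularity is left open.

# 7. References

[Anari24] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid, Ann. of Math. 199 (2024).

[Anceaume15] E. Anceaume, Y. Busnel, B. Sericola, New results on a generalized coupon collector problem using Markov chains, J. Appl. Probab. 52 (2015).

[Berthet17] C. Berthet, Contributions to the Generalized Coupon Collector and LRU Problems, arXiv:1706.05250.

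[Branden20] P. Brändén, J. Huh, Lorentzian polynomials, Ann. of Math. 192 (2020).

[Choi94] K. P. Choi, On the medians of gamma distributions and an equation of Ramanujan, Proc. Amer. Math. Soc. 121 (1994).

[Doumas12] A. V. Doumas, V. G. Papanicolaou, The coupon collector's problem revisited: asymptotics of the variance, Adv. Appl. Probab. 44 (2012).

[Ehrhard83] A. Ehrhard, Symétrisation dans l'espace de Gauss, Math. Scand. 53 (1983).

[Erdos61] P. Erdős, A. Rényi, On a classical problem of probability theory, Magyar Tud. Akad. Mat. Kutató Int. Közl. 6 (1961).

[Kochar09] S. Kochar, M. Xu, Comparisons of parallel systems according to the convex transform order, J. Appl. Probab. 46 (2009).

[Kovacevic26] M. Kovačević, Maximum Probability of Independence in Transitive Matroids, arXiv:2605.23291.

[Kwapien94] S. Kwapień, A remark on the median and the expectation of convex functions of Gaussian vectors, Probability in Banach Spaces 9, Birkhäuser (1994).

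[Oppenheim18] I. Oppenheim, Local spectral expansion approach to high dimensional expanders, Part I, Discrete Comput. Geom. 59 (2018).

[Paouris18] G. Paouris, P. Valettas, A Gaussian small deviation inequality for convex functions, Ann. Probab. 46 (2018).

[Teicher55] H. Teicher, An inequality on Poisson probabilities, Ann. Math. Statist. 26 (1955).

[VanZwet79] W. R. van Zwet, Mean, median, mode II, Statist. Neerlandica 33 (1979).

[Yu16] Y. Yu, On Stochastic Comparisons of Order Statistics from Heterogeneous Exponential Samples, arXiv:1607.06564.

# 8. Appendix: Tangents to the Gaussian Profile

### (i) Definitions

Let $I(u)=\varphi(\Phi^{-1}(u))$ on (0,1), with I(0)=I(1)=0. Then $I'=-\Phi^{-1}$, $I''=-1/I$ and $\kappa=I'/I$.

For 0<a<1, the tangent
$$\ell_a(x)=I(a)+I'(a)(x-a)$$
satisfies $\ell_a\ge I$. It is positive on all of [0,1], since I is strictly concave. For 0<x<1 define
$$K(a,x)=\frac{I'(a)}{\ell_a(x)},\qquad K(0,x)=\frac1x .$$

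The function K is continuous in a on [0,1), because $I(a)/I'(a)\to0$ as a→0. From $\ell_a(0)>0$ and $\ell_a(1)>0$ we get
$$-\frac1{1-x}<K(a,x)<\frac1x\qquad(0<a<1).\tag{7}$$

### (ii) Lemma 8.1

*If 0<a≤x<1 and 0≤b≤x, then*
$$\boxed{K(b,x)\,\ell_a(x)^2-I'(a)\,\ell_a(x)\ \le\ a-b}$$

Proof: By continuity we may assume b>0. The case a=b is an equality.

For 0<s≤t<1, the quantity
$$\omega(s,t)=I'(s)\ell_t(x)-I'(t)\ell_s(x)$$
does not depend on x. Taking x=t gives $\omega(s,t)=I'(s)I(t)-I'(t)\ell_s(t)$. Hence
$$\frac{\partial\omega}{\partial t}=\frac{\ell_s(t)}{I(t)}\ge1,\qquad \frac{\partial}{\partial t}\,\frac{\ell_s(t)}{I(t)}=\frac{\omega(s,t)}{I(t)^2}.$$
As ω(s,s)=0, it follows that ω≥0 and that $\ell_s(t)/I(t)$ increases with t. Integrating the first identity gives
$$t-s\le\omega(s,t)\le(t-s)\frac{\ell_s(t)}{I(t)} .\tag{8}$$

Moreover, the derivative of $\ell_s(x)/\ell_t(x)$ in x is $\omega(s,t)/\ell_t(x)^2\ge0$. So for x≥t,
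$$\frac{\ell_s(x)}{\ell_t(x)}\ge\frac{\ell_s(t)}{I(t)}\ge1 .\tag{9}$$

If b<a, the left side of the lemma equals $\omega(b,a)\,\ell_a(x)/\ell_b(x)$. It is at most a−b, by (9) and the upper bound in (8).

If a<b, the left side equals $-\omega(a,b)\,\ell_a(x)/\ell_b(x)$. It is at most −(b−a), by (9) and the lower bound in (8). QED

# 9. Appendix: Proof of Theorem 2

We prove a stronger inequality, for matrices, by induction on the number of drawings.

### (i) Setting

Add a blank item 0 of probability $p_0>0$, and rescale the other probabilities so that $p=(p_0,\dots,p_N)$ sums to 1. We let $p_0\to0$ at the end.

Let r(S) be the number of non-blank items in a set S. In the setting of Section 5.(ii), r is the rank function and 0 is a loop. Relative to S, an item a is **new** if $r(S\cup\{a\})>r(S)$, and **old** otherwise. The **deficit** of S is $\delta=j-r(S)$.

Let $X_1,X_2,\dots$ be the drawings. For k≥0, define the symmetric matrix indexed by {0,…,N}
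$$B^S_k(a,b)=\Pr\big[r(S\cup\{a,b,X_1,\dots,X_k\})\ge j\big].$$
We identify it with its bilinear form. The unit vectors are $e_0,\dots,e_N$, and V is the space of vectors whose coordinates sum to 0.

For $B=B_k^S$, put
$$w=B(e_0,p),\qquad u=B(p,p).$$
These are the success probabilities from S after k+1 and k+2 drawings, so w≤u. If δ≥1, then u<1, because all drawings may be blank. If u=0, then B=0.

**Proposition 9.1.** *If δ≥1 and u>0, then for every v∈V,*
$$\boxed{B(v,v)\le K(w,u)\,B(v,p)^2}\tag{10}$$

Before the proof, note that (7) and (10) imply
$$B(x,x)\le B(x,p)^2/u\quad\text{for all }x\in\mathbb R^{N+1}.\tag{11}$$
Indeed, the difference of the two sides of (11) does not change when a multiple of p is added to x. So it suffices to take x in V. Conversely, when w=0, (11) implies (10).

### (ii) Initial cases

**Deficit 1, any k.** Let q be the total probability of the old items, and let ρ(v) be the sum of the old coordinates of v. For v∈V,
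$$B(v,v)=-q^k\rho(v)^2,\qquad B(v,p)=-q^{k+1}\rho(v),\qquad 1-u=q^{k+2}.$$
Thus $B(v,v)=-B(v,p)^2/(1-u)$, and (10) follows from (7).

**Deficit at least 2, k=0.** Here w=0, and B=0 unless δ=2. For δ=2,
$$B(x,x)=\Big(\sum_{a\text{ new}}x_a\Big)^2-\sum_C\Big(\sum_{a\in C}x_a\Big)^2 .$$
In the CCP, C runs over the new items as singletons. For a matroid, it runs over the parallel classes of the contraction by S.

This form has at most one positive eigenvalue, and B(p,p)>0. It is therefore non-positive on the vectors x with B(x,p)=0. This gives (11), hence (10).

### (iii) Induction

Let δ≥2 and $B=B^S_{k+1}$, with u>0. Put
$$B_i=B_k^{S\cup\{i\}},\qquad w_i=B_i(e_0,p),\qquad u_i=B_i(p,p).$$
Each $S\cup\{i\}$ has deficit at least 1. So $u_i<1$, and the induction hypothesis applies to $B_i$ whenever $u_i>0$.

The drawings are identically distributed and their order is irrelevant. Hence
$$B=\sum_ip_iB_i,\qquad B_i(x,p)=B(x,e_i).\tag{12}$$
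Adding an item cannot lower the rank, so $u_i=B(p,e_i)\ge B(p,e_0)$. We therefore have
$$\sum_ip_iw_i=w,\qquad\sum_ip_iu_i=u,\qquad u_i\ge\max(w,w_i).\tag{13}$$

**Step 1: B satisfies (11).** If $u_i=0$, then $B_i$ and the ith row of B vanish. Discard these indices.

The remaining matrix is irreducible. To see this, note that $B(a,b)>0$ if and only if $r(S\cup\{a,b\})+k+1\ge j$. There are three cases.

- If δ≤k+1, all entries are positive.
- If δ=k+2, the rows of the new items are positive.
- If δ=k+3, only new items remain, and B(a,b)>0 exactly when a and b lie in different classes C. There are at least two such classes.

Let Δ be the diagonal matrix with entries $p_i/u_i$, and let $A=\Delta^{1/2}B\Delta^{1/2}$. By (12), and by (11) for the $B_i$,
$$B(x,x)\le\sum_i\frac{p_i}{u_i}B(x,e_i)^2 .$$
This says that $A^2-A$ is positive semidefinite.

The positive vector $\Delta^{-1/2}p$ is an eigenvector of A with eigenvalue 1. By the Perron–Frobenius theorem, every other eigenvalue θ satisfies θ<1. As $\theta\le\theta^2$, it follows that θ≤0.

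Thus B(x,x)≤0 whenever B(x,p)=0, which gives (11). This completes the induction step when w=0.

**Step 2: the extremal vector.** Let w>0, so that $u_i>0$ for all i. Suppose that (10) fails.

By Step 1, a vector violating (10) has B(v,p)≠0. Also by Step 1, the quadratic function B(v,v) is at most 1/u on the affine space $\{v\in V: B(v,p)=1\}$. A quadratic function bounded above on an affine space attains its maximum. Let v be a maximizer and λ the maximum. Then
$$K(w,u)<\lambda\le1/u .$$

For y∈V, the vector $y-B(y,p)v$ is a direction of the affine space. The first-order condition therefore gives $B(v,y)=\lambda B(p,y)$. Taking $y=e_i-p$ and using (12), we obtain
$$y_i:=B_i(v,p)=B(v,e_i)=1+\lambda(u_i-u),\qquad\sum_ip_iy_i=1 .$$
The induction hypothesis now gives
$$\lambda=\sum_ip_iB_i(v,v)\le\sum_ip_iK(w_i,u_i)\,y_i^2 .\tag{14}$$

**Step 3: contradiction.** Suppose first that λ=1/u. Then $y_i=u_i/u$. Some $w_i$ is positive, so by (7) the right side of (14) is strictly less than $\sum_ip_iu_i/u^2=1/u$. This is impossible.

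Hence $K(w,u)<\lambda<K(0,u)$. By continuity, $\lambda=K(a,u)$ for some a with 0<a<w. Then $y_i=\ell_a(u_i)/\ell_a(u)$.

Write the left side of (14) as $\sum_ip_i\lambda y_i$ and multiply by $\ell_a(u)^2$. This gives
$$0\le\sum_ip_i\Big[K(w_i,u_i)\,\ell_a(u_i)^2-I'(a)\,\ell_a(u_i)\Big].$$
By (13), $u_i\ge\max(a,w_i)$, so Lemma 8.1 applies to every term. The right side is therefore at most
$$\sum_ip_i(a-w_i)=a-w<0 .$$
This contradiction proves Proposition 9.1. QED

### (iv) End of the proof

Let k≥j. Apply (10) to $B=B^{\emptyset}_{k-1}$ and $v=p-e_0$. We have
$$w=F_k,\qquad u=F_{k+1},\qquad B(v,p)=f_{k+1},\qquad B(v,v)=f_{k+1}-f_k .$$
So (10) reads
$$f_{k+1}-f_k\le\frac{\kappa(F_k)\,f_{k+1}^2}{1+\kappa(F_k)f_{k+1}} .$$
The denominator equals $\ell_w(u)/I(w)>0$. Clearing it gives
$$f_{k+1}-f_k\le\kappa(F_k)f_kf_{k+1}.$$
Let $p_0\to0$, and divide by $f_kf_{k+1}>0$. This is (1). QED

# 10. Appendix: Proof of the Reflection Principle

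### (i) A comparison lemma

For real z and for c, c'>0, define
$$J(z,c)=\int_0^ce^{zs-s^2/2}\,ds,\qquad\Gamma(z,c,c')=z+\frac1{J(z,c)}-\frac1{J(-z,c')} .$$
If $g=\Phi(z-c)$, $w=\Phi(z)$ and $u=\Phi(z+c')$, then
$$\Gamma(z,c,c')=\varphi(z)\left[\frac1{w-g}-\frac1{u-w}-\kappa(w)\right].\tag{15}$$

**Lemma 10.1.** *Suppose that $\Gamma(z,c,c')\le0\le\Gamma(\hat z,\hat c,\hat c')$, with $z\le\hat z$ and $c\le\hat c$. Then $c'\le\hat c'$.*

Proof: We first show that $\partial_z\Gamma<0$ wherever Γ=0.

Put $y(s)=J(z,s)$ and $J=J(z,c)$. Since $y''=(z-s)y'$ and $y'(0)=1$, we have $0<y'<1+zy$ for s>0. Integration by parts gives
$$\partial_zJ=\int_0^cs\,y'\,ds=\int_0^c(J-y)\,ds>\int_0^c\frac{(J-y)\,y'}{1+zy}\,ds=J^2\int_0^1\frac{1-t}{1+zJt}\,dt .$$

Put $\beta=1+zJ(z,c)>0$. If Γ=0, then $1-zJ(-z,c')=1/\beta$. Applying the last inequality to (z,c) and to (−z,c') gives
$$\partial_z\Gamma<1-\int_0^1\frac{1-t}{1-t+\beta t}\,dt-\int_0^1\frac{1-t}{1-t+t/\beta}\,dt .$$
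Replacing t by 1−t turns the second integrand into $\beta t/(1-t+\beta t)$. The two integrals thus sum to 1, and $\partial_z\Gamma<0$.

It follows that Γ cannot become positive as z increases, so $\Gamma(\hat z,c,c')\le0$. Since Γ decreases in its second argument,
$$\Gamma(\hat z,\hat c,c')\le0\le\Gamma(\hat z,\hat c,\hat c').$$
Finally, Γ is strictly increasing in its third argument, so $c'\le\hat c'$. QED

For n≥j, put $z_n=\Phi^{-1}(F_n)$. For n>j, put $c_n=z_n-z_{n-1}$. By (15), Theorem 2 says that
$$\Gamma(z_n,c_n,c_{n+1})\le0\qquad(n>j).\tag{16}$$
Since Γ(0,c,c)=0, Lemma 10.1 yields
$$n>j\ \text{ and }\ F_n\le\tfrac12\ \Longrightarrow\ c_{n+1}\le c_n .\tag{17}$$

### (ii) Proof of Theorem 3

Let $a=\max\{1,F_l+F_m\}$ and fix i≥1. We may assume that $F_{l-i}>a-1$, since otherwise (3) is immediate. In particular l−i≥j.

Define the reflected sequence
$$\hat F_n=a-F_{l+m-n},\qquad l\le n\le m+i .$$
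It is strictly increasing, with $\hat F_l\ge F_l>0$ and $\hat F_{m+i}<1$. Put $\hat z_n=\Phi^{-1}(\hat F_n)$ and $\hat c_n=\hat z_n-\hat z_{n-1}$. We must show that $z_{m+i}\le\hat z_{m+i}$.

Let l<n<m+i and n'=l+m−n. Theorem 2 gives
$$\frac1{\hat F_n-\hat F_{n-1}}-\frac1{\hat F_{n+1}-\hat F_n}=\frac1{f_{n'+1}}-\frac1{f_{n'}}\ge\kappa(1-F_{n'})\ge\kappa(\hat F_n).$$
The last step uses a≥1 and the fact that κ is decreasing. By (15),
$$\Gamma(\hat z_n,\hat c_n,\hat c_{n+1})\ge0 .\tag{18}$$

Next we check that $z_l\le\hat z_l$ and $c_{l+1}\le\hat c_{l+1}$. The first inequality follows from $\hat F_l\ge F_l$. For the second there are four cases.

- If $F_l+F_m\ge1$ and m=l+1, then $\hat F$ and F agree at l and l+1.
- If $F_l+F_m\ge1$ and m=l, then $\hat F_l=F_l$. By (2), $\hat F_{l+1}=F_l+f_l\ge F_{l+1}$.
- If $F_l+F_m<1$ and m=l+1, then $\hat z_n=-z_{l+m-n}$. So $\hat c_{l+1}=c_{l+1}$.
- If $F_l+F_m<1$ and m=l, then $\hat z_n=-z_{2l-n}$. So $\hat c_{l+1}=c_l\ge c_{l+1}$, by (17).

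Thus $z_n\le\hat z_n$ and $c_n\le\hat c_n$ hold for n=l+1. By (16), (18) and Lemma 10.1, they pass from n to n+1 as long as n<m+i. Hence $F_{m+i}\le\hat F_{m+i}=a-F_{l-i}$. QED

### (iii) Proof of Corollary 2

We may assume that $M-1-i\ge j$, since otherwise the probability is zero. By (17), and since $z_{M-1}<0$ and $\varphi\le1/\sqrt{2\pi}$,
$$z_{M-1-i}\le-i\,c_M\le-i\sqrt{2\pi}\,f_M .$$

It remains to bound $f_M$ from below. Let U be uniform on (0,1) and independent of T. By (2), the variable T−M+U has density at most $f_M$ on [0,∞), where it has mass at least 1/2. Its positive part therefore has mean at least $1/(8f_M)$.

This mean is at most $1+E|T-M|\le1+\sigma$, because the median minimizes the mean absolute deviation. Hence $f_M\ge1/(8(1+\sigma))$.

The inequality $\Phi(-x)\le\frac12e^{-x^2/2}$ for x≥0 completes the proof. QED
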